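# Combinatorial Quantitative Group Testing with Adversarially Drifting Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies quantitative group testing on $n$ items whose states change while they are being measured. One counting measurement is taken per time step. An adversary makes at most $\rho T+2$ flips in any $T$ steps and perturbs each count by at most $n^\delta$, where $0\le\delta<1/2$. The goal is to estimate the current data vector with few errors. Static data can be read with $O(n/\log n)$ measurements, which suggests that any drift rate $\rho=o(\log n)$ can be followed. We show that this is false for deterministic plans, even without noise. At $\rho=1/2$ every non-adaptive plan can be forced to make at least $(n-1)/2$ errors, and at $\rho=1$ so can every adaptive plan. The proofs use the Borsuk–Ulam theorem. Write the optimal error as $n^{2\delta+(1-2\delta)\gamma}$. For deterministic non-adaptive plans and constant $0<\rho<1/4$, we show that $\gamma$ lies asymptotically between $2\rho/(1+\rho)$ and $4\rho$. We also consider random non-adaptive plans that are independent of the flips and must succeed with probability $2/3$ at each time after a warm-up. For these, $\gamma\to2\rho/(1+2\rho)$ for every constant $\rho>0$, and error $o(n)$ is possible exactly when $\rho=o(\log n)$. The decoders behind these upper bounds use exhaustive search.

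## I. Introduction

In group testing, the defective members of a population of $n$ items are located by measuring pools of items [1]. In *quantitative group testing* (QGT), also known as coin weighing, a measurement returns the number of defectives in the pool. With exact counts, $(2+o(1))n/\log_2 n$ non-adaptive measurements are necessary and sufficient in the worst case [2]–[4].

This saving survives large adversarial perturbations. Building on [5], [6], Li and Wang [7] considered counts perturbed by up to $n^\delta$, with $n^\kappa$ errors allowed and $0<2\delta\le\kappa<1$. They showed that the optimal number of measurements has order $\frac{1}{1-2\delta}\frac{n}{\log n}$, and they gave explicit plans. Among their future directions they mention, without proposing a model, that the data may change between pools. We ask the following question: *how fast can the data change before no pooling plan can keep up?*

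The static theory suggests an answer. One pass over the data takes $O(n/\log n)$ steps. If $\rho$ items flip per step and $\rho=o(\log n)$, only $o(n)$ items change during a pass, so one expects $o(n)$ errors.

Our first contribution is that deterministic plans fail at a constant rate. One flip per two measurements makes every non-adaptive plan essentially no better than counting the whole population and guessing the majority value. For exact counts, $1/2$ is the smallest rate at which this happens. One flip per measurement defeats adaptive plans as well.

Our second contribution concerns slower drift. For constant $0<\rho<1/4$ we prove upper and lower bounds on the optimal error, both of which are sublinear powers of $n$. The two exponents do not match.

Our third contribution is the exact exponent for random non-adaptive plans that are kept secret from the process making the flips. Such plans tolerate every rate $o(\log n)$. They also beat deterministic non-adaptive plans by a power of $n$ at every constant rate. For example, with exact counts and $\rho=1/2$, the optimal error falls from about $n/2$ to $n^{1/2+o(1)}$.

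The main idea in the lower bounds for deterministic plans is to treat the *time* of each flip as a continuous variable. A topological argument then hides the flips from the measurements. It gives no direct control over when the flips occur, so they might arrive in large batches. We arrange that every measurement needs a flip in its own time slot. Since there are no flips to spare, they must be evenly spread.

### Related Works

Algorithms that make a few queries per change of their input were studied for sorting by Anagnostopoulos, Kumar, Mahdian and Upfal [8]. Changing data also appear in binary group testing under a stochastic epidemic model [9], in the detection of moving sparse signals [10], and in the search for a moving target [11]. We know of no earlier results on counting measurements under worst-case drift. Discrepancy with recourse [12] maintains a balanced signing while vectors are inserted and deleted. Lemma III.2 below is an offline relative in which the items stay and the constraint changes.

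The tools we use are classical. Lemma III.2 applies the Hobby–Rice theorem [13] in the manner of necklace splitting [14]. Lemma III.1 is proved from the Borsuk–Ulam theorem [15] and is akin to the multilabeled Fan lemmas of Meunier and Su [16]. Our counting arguments descend from [2], [7] and use Maurey's empirical method [17]. Taking a union bound from the time at which two trajectories separate is familiar from tree codes [18].

Section II formulates the problem and states the limits. Section III constructs indistinguishable trajectories. Section IV contains the remaining proofs, and Section V concludes.

## II. The Tracking Problem and Its Fundamental Limits

### A. Problem formulation

Write $|v|$ for the $\ell_1$ norm, $e_j$ for the $j$-th unit vector, and $L=\ln n$. The problem has four elements.

1. *Data.* A trajectory is a sequence $x_1,x_2,\dots\in\{0,1\}^n$ with unknown initial state. It has *rate* $\rho$ if
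$$\sum_{s=t}^{t+T-1}|x_{s+1}-x_s|\le\rho T+2\qquad\text{for all }t,T\ge1.$$
2. *Counting measurements.* At time $t$, one pool $r_t\in\{0,1\}^n$ is measured.
3. *Perturbed outcomes.* The outcome is any number $y_t$ with $|y_t-\langle r_t,x_t\rangle|\le d$.
4. *Detection.* A decoder produces $\hat x_t\in\{0,1\}^n$ from $y_1,\dots,y_t$. Its error is $|\hat x_t-x_t|$.

A *plan* specifies the pools and the decoder, and may depend on $n,\rho,d$. In a *fixed* plan the pools form one deterministic sequence. In an *adaptive* plan each pool is a deterministic function of the earlier outcomes. A *secret* plan is a probability distribution over fixed plans.

**Definition II.1.** $k_{\rm fix}(n,\rho,d)$ is the least $k$ for which some fixed plan and some warm-up time $t_0$ guarantee error at most $k$ at all times $t\ge t_0$, for all trajectories of rate $\rho$ and all perturbations. The quantity $k_{\rm ad}(n,\rho,d)$ is defined in the same way for adaptive plans.

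**Definition II.2.** $k_{\rm sec}(n,\rho,d)$ is the least $k$ for which some secret plan and some $t_0$ have the following property. For each trajectory of rate $\rho$ and each $t\ge t_0$, with probability at least $2/3$, the error at time $t$ is at most $k$ for all perturbations.

Thus the perturbations may depend on a secret plan, but the trajectory may not. All three quantities are nondecreasing in $\rho$ and $d$. Measuring the full population and guessing the majority value gives
$$\max\{k_{\rm ad},k_{\rm sec}\}\le k_{\rm fix}\le n/2+d.$$

### B. Fundamental limits on the tracking error

**Theorem II.1.** Let $n\ge2$ and $d\ge0$.

(a) If $\rho\ge1/2$, then $k_{\rm fix}(n,\rho,d)\ge(n-1)/2$.

(b) If $\rho\ge1$, then $k_{\rm ad}(n,\rho,d)\ge(n-1)/2$.

The proof is in Section III. For $d=0$ the constant in (a) cannot be lowered. Testing single items cyclically and reporting the latest readings gives $k_{\rm fix}(n,\rho,0)\le\rho n+2$.

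In all asymptotic statements below, $n\to\infty$ and
$$d+1=n^{\delta+o(1)}\quad\text{for a constant }0\le\delta<1/2.$$
This includes exact counts. Put $\kappa(\gamma)=2\delta+(1-2\delta)\gamma$.

**Theorem II.2.** For constant $0<\rho<1/2$,
$$k_{\rm fix}\ge n^{\kappa\left(\frac{2\rho}{1+\rho}\right)-o(1)}.$$
For constant $0<\rho<1/4$,
$$k_{\rm fix}\le n^{\kappa(4\rho)+o(1)}.$$

*Proof.* We use two lemmas, proved in Section IV. In both, $\rho\in(0,1/2)$ and $\mu\in(2\delta,1)$ are constants.

**Lemma II.1 (Fixed achievability).** If $2\rho(1-2\delta)<\mu/2-\delta$, then $k_{\rm fix}=O(n^\mu L)$.

**Lemma II.2 (Fixed converse).** If $\rho(1-\mu)>(1-\rho)(\mu/2-\delta)$, then $k_{\rm fix}>n^\mu/L$ for large $n$.

The two conditions are equivalent to $\mu>\kappa(4\rho)$ and $\mu<\kappa(2\rho/(1+\rho))$, respectively. Let $\mu$ approach these values. ∎

**Theorem II.3.**

(a) For every constant $\rho>0$,
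$$k_{\rm sec}=n^{\kappa\left(\frac{2\rho}{1+2\rho}\right)+o(1)}.$$

(b) If $\rho$ depends on $n$, then $k_{\rm sec}=o(n)$ if and only if $\rho=o(\log n)$.

*Proof.* We again use two lemmas from Section IV.

**Lemma II.3 (Secret achievability).** Let $\mu\in(2\delta,1]$ be constant. Let $\rho\le L$ be bounded away from zero, and let $T=n^{\mu+o(1)}$ satisfy $\rho T\le n$. If
$$\limsup_{n\to\infty}\ \frac{\rho}{L}\ln\frac{2en}{\rho T}<\frac\mu2-\delta,\tag{1}$$
then $k_{\rm sec}\le3\rho T$ for large $n$.

**Lemma II.4 (Secret converse).** If $\rho>0$ and $\mu\in(2\delta,1)$ are constants with $\rho(1-\mu)>\mu/2-\delta$, then $k_{\rm sec}>n^\mu/L$ for large $n$. If $\rho\ge cL$ for a constant $c>0$, then $k_{\rm sec}=\Omega(n)$.

For (a), take $T=n^\mu$ with $\mu<1$. The left side of (1) is then $\rho(1-\mu)$, so the two lemmas meet at $\mu=\kappa(2\rho/(1+2\rho))$.

For (b), suppose $\rho=o(L)$. We may assume $\rho\ge1$. With $T=n/L$ and $\mu=1$, the left side of (1) is zero, so $k_{\rm sec}\le3\rho n/L=o(n)$. If $\rho\ne o(L)$, apply the second part of Lemma II.4 along a subsequence. ∎

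Together, the three theorems give $k_{\rm fix}/k_{\rm sec}\ge n^{\Omega(1)}$ for every constant $\rho>0$.

## III. Construction of Indistinguishable Trajectories

### A. Ordering the flips against a fixed plan

The Borsuk–Ulam theorem [15] states that every continuous odd map from the sphere $S^m$ to $\mathbb R^m$ has a zero.

**Lemma III.1.** Let $V$ be a set of $m+1\ge2$ items, and let $a_1,\dots,a_m\in\{0,1\}^V$. There are an ordering $j_0,\dots,j_m$ of $V$ and signs $\sigma_0,\dots,\sigma_m\in\{\pm1\}$ such that the vectors $z^{(i)}=\sum_{l\le i}\sigma_le_{j_l}$ satisfy
$$\langle a_i,z^{(i-1)}\rangle=0\quad\text{or}\quad\langle a_i,z^{(i)}\rangle=0\qquad\text{for each }i=1,\dots,m.$$

*Proof.* Choose $b_i\in\mathbb R^V$ with $|b_i-a_i|<1/2$ and with $\langle b_i,z\rangle\ne0$ for all nonzero $z\in\{0,\pm1\}^V$. This is possible because only finitely many hyperplanes must be avoided.

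For $s$ on the boundary of the cube $[-m,m]^V$, define $\zeta_i(s)\in[-1,1]^V$ by
$$\zeta_i(s)_j=\operatorname{sgn}(s_j)\,\min\{1,\max\{0,|s_j|-(m-i)\}\}.$$
Each $\zeta_i$ is continuous and odd, and radial projection identifies the boundary of the cube with $S^m$. Hence some $s$ satisfies $\langle b_i,\zeta_i(s)\rangle=0$ for all $i$.

Pick $j_0$ with $|s_{j_0}|=m$. Every $\zeta_i(s)$ is nonzero at $j_0$, so by the choice of $b_i$ it cannot be an integer vector. Therefore, for each $i$, some item $j_i$ has
$$m-i<|s_{j_i}|<m-i+1.$$
The items $j_0,\dots,j_m$ are distinct, so they exhaust $V$. With $\sigma_i=\operatorname{sgn}(s_{j_i})$, it follows that
$$\zeta_i(s)=z^{(i-1)}+\theta_i\sigma_ie_{j_i}\quad\text{for some }0<\theta_i<1.$$

We have $|\langle a_i,\zeta_i(s)\rangle|\le|a_i-b_i|<1/2$. Rounding $\theta_i$ to a nearest integer changes this inner product by at most $1/2$. The result is an integer of absolute value less than $1$, so it is zero. ∎

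We use the lemma through the following *schedule*. Given times $\tau_0<\tau_1<\dots<\tau_m$, let $a_i$ be the restriction of $r_{\tau_i}$ to $V$. Start with $z_t=0$ for $t\le\tau_0$, and call the addition of $\sigma_ie_{j_i}$ *move $i$*.

Make move $0$ just after time $\tau_0$. For $i\ge1$, make move $i$ just before the measurement at $\tau_i$ if $\langle a_i,z^{(i)}\rangle=0$, and just after it otherwise. Then
$$\langle r_{\tau_i},z_{\tau_i}\rangle=0\qquad(i=1,\dots,m).\tag{2}$$
Moreover, move $i$ can fall between times $t$ and $t+T$ only if $t\le\tau_i\le t+T$.

*Proof of Theorem II.1(a).* Given a fixed plan and $t_0$, use the schedule with all $n$ items, $m=n-1$ and $\tau_i=t_0+i$. Then $\langle r_t,z_t\rangle=0$ for all $t\le\tau_m$, and $|z_{\tau_m}|\ge n-1$.

Let two trajectories $x,x'$ start from the same state. In this state, item $j_i$ has value $(1-\sigma_i)/2$ for even $i$ and $(1+\sigma_i)/2$ for odd $i$. Carry out the even moves by flipping $j_i$ in $x$, and the odd moves by flipping $j_i$ in $x'$. Then $x_t-x'_t=z_t$.

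Each trajectory makes at most $T/2+1$ flips in any $T$ steps, so both have rate $1/2$. Their exact outcomes agree through time $\tau_m$, when their distance is at least $n-1$. The common estimate has error at least $(n-1)/2$ for one of them. ∎

### B. Halving every pool of an adaptive plan

The Hobby–Rice theorem [13] states the following. For integrable real functions $f_1,\dots,f_T$ on an interval, there is a step function $\chi$ with values $\pm1$ and at most $T$ sign changes such that $\int\chi f_t=0$ for every $t$.

**Lemma III.2.** For any pools $r_1,\dots,r_T$, there are trajectories $x,x'$ of rate $1$ such that, for all $t\le T$,
$$\langle r_t,x_t\rangle=\langle r_t,x'_t\rangle=\lfloor|r_t|/2\rfloor,\qquad|x_t-x'_t|\ge n-1.$$

*Proof.* Add a dummy item $0$ to each pool of even size, so that all the enlarged pools have odd size. Divide $[0,(n+1)T]$ into the unit intervals
$$C_{j,t}=(jT+t-1,\ jT+t),\qquad 0\le j\le n,\quad 1\le t\le T.$$
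This lays the time axes of the items end to end. Let $f_t$ be the indicator of the union of those $C_{j,t}$ for which $j$ is in the enlarged pool $t$. Take $\chi$ from the Hobby–Rice theorem.

An odd number of signs cannot sum to zero. So, for each $t$, the function $\chi$ changes sign inside $C_{j(t),t}$ for some member $j(t)$ of the enlarged pool. This accounts for all $T$ sign changes, and there are no others.

On the remaining intervals of pool $t$, the function $\chi$ is constant. Their number is even, so these constants sum to an even integer. The sum has absolute value less than $1$, since it cancels the integral over $C_{j(t),t}$. Hence it is zero.

For $j\ne j(t)$, including the dummy, let $x_{t,j}$ be the value of $(1+\chi)/2$ on $C_{j,t}$. If $j(t)$ is a real item, set $x_{t,j(t)}=0$ when $|r_t|$ is odd, and $x_{t,j(t)}=x_{t,0}$ when $|r_t|$ is even. In every case the real items of the pool sum to $\lfloor|r_t|/2\rfloor$. Define $x'$ in the same way from $-\chi$. Then $x_t$ and $x'_t$ differ at every real item other than $j(t)$.

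It remains to check the rate. Each $x_{t,j}$ is a value taken by $(1+\chi)/2$ somewhere in $C_{j,t}$, because both values occur in $C_{j(t),t}$. So the number of flips between times $t$ and $t'$ is at most the number of sign changes in intervals with time index in $[t,t']$. That number is $t'-t+1$. The same holds for $x'$. Keep both trajectories constant after time $T$. ∎

*Proof of Theorem II.1(b).* Answer every pool $r$ with $\lfloor|r|/2\rfloor$ up to time $T=t_0$. This determines the pools $r_1,\dots,r_T$. By induction on time, the plan produces exactly this transcript on both trajectories of Lemma III.2, with no perturbation. Its estimate at time $T$ has error at least $(n-1)/2$ for one of them. ∎

## IV. Proofs of the Fundamental Limits

An *$m$-path* of length $T$ is a sequence $w_1,\dots,w_T\in\mathbb Z^n$ with $\sum_t|w_t-w_{t-1}|\le m$, where $w_0=0$. We use three elementary facts.

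- **(F1)** An $m$-path is a sum of at most $m$ steps of the form $\pm e_j\mathbf 1[t\ge s]$. Hence there are at most $(2nT+1)^m$ such paths.
- **(F2)** The number of $v\in\mathbb Z^N$ with $|v|\le M$ is at most $(2e(M/N+1))^N$. For integer $M\ge1$ it is also at most $\binom{2N+M}{M}\le(e(2N/M+1))^M$.
- **(F3)** Let $r$ be a uniformly random subset of $V$, and let $z$ have at least $K$ entries equal to $\pm1$ in $V$. Then $\langle r,z\rangle$ takes no value with probability above $K^{-1/2}$. This follows by conditioning on the other entries of $r$ and bounding the central binomial coefficient.

### A. Proof of Achievability (Lemmas II.1 and II.3)

*Proof of Lemma II.1.* The hypothesis implies $\rho<1/4$. Put
$$u=\lceil d^2+L\rceil=n^{2\delta+o(1)},\qquad m=\lfloor2\rho u\rfloor+4,\qquad K=\lceil n^\mu\rceil.$$
For large $n$ we have $m\le u\le K$. Divide time into *cells* of $u$ steps. Draw the pools of $n$ cells independently and uniformly from $\{0,1\}^n$, and repeat these cells periodically.

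Say that a cell *hides* $z\in\{0,\pm1\}^n$ if some $m$-path $w$ with entries in $[-2,2]$ satisfies $|\langle r_t,z+w_t\rangle|\le2d$ throughout the cell.

**Step 1: one cell.** We claim that, uniformly over $z$ with $|z|\ge K$, a cell hides $z$ with probability at most
$$p=n^{(\delta-\mu/2+o(1))u}.\tag{3}$$

Write $r_t=(\mathbf 1+a_t)/2$, where $a_t$ is a uniform sign vector. Each path under consideration has $\|w_t\|_2^2\le2u$. By Hoeffding's inequality,
$$\Pr\{|\langle a_t,w_t\rangle|>2\sqrt u\,L^2\}\le2e^{-L^4}.$$
By (F1), the probability that some path exceeds this threshold at more than $u/L$ times is at most
$$(2nu+1)^u\,2^u\,(2e^{-L^4})^{u/L}\le e^{-uL^2}.$$

Suppose that no path does so and that the cell hides $z$ by means of $w$. Put $c_t=\langle\mathbf 1,w_t\rangle$. On some set $I$ of at least $u(1-1/L)$ times,
$$|\langle r_t,z\rangle+c_t/2|\le2d+\sqrt u\,L^2.\tag{4}$$
There are at most $2^u$ sets $I$. By (F2) applied to the increments, there are at most $(4e)^u$ sequences $(c_t)$. For fixed $I$ and $(c_t)$ the events (4) are independent. By (F3), each has probability at most
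$$q=(4d+2\sqrt u\,L^2+1)K^{-1/2}=n^{\delta-\mu/2+o(1)}.$$
The total probability is at most $e^{-uL^2}+(8e)^uq^{u(1-1/L)}$, which proves (3).

**Step 2: consecutive cells.** A *hidden chain* of length $J\le n$ consists of $J$ consecutive cells and vectors $z_1,\dots,z_J\in\{0,\pm1\}^n$ such that $|z_i|\ge K$, $|z_{i+1}-z_i|\le m$, and the $i$-th cell hides $z_i$.

By (F2), each $z_i$ has at most
$$M=(e(2n/m+1))^m=n^{(2\rho(1-2\delta)+o(1))u}$$
possible successors. The hypothesis of the lemma gives $Mp\le n^{-\eta u}$ for a constant $\eta>0$ and large $n$.

The $J$ cells have independent pools, and there are $n$ starting cells modulo the period. So a hidden chain of length $n$ exists with probability at most
$$n\,3^n\,n^{-\eta un}=o(1).$$
Let $J_0=\lceil KL/u\rceil$, which is at most $n$ for large $n$. A hidden chain of length $J_0$ with $|z_1|\le2K$ exists with probability at most
$$n\,(2n+1)^{2K}\,n^{-\eta KL}=o(1).$$
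Fix pools for which neither kind of chain exists.

**Step 3: decoding.** At time $t\ge(n+1)u$, output the current state of any trajectory of rate $\rho$ that is consistent with the outcomes. Its difference from the true trajectory has total variation at most $2\rho T+4$ over any $T$ steps. Let $z_i$ be this difference at the first step of cell $i$. Every completed cell hides its $z_i$, and $|z_{i+1}-z_i|\le m$.

Since there is no hidden chain of length $n$, one of the last $n$ completed cells has $|z_i|<K$. Take the latest such cell. The completed cells after it, if any, form a hidden chain whose first vector has norm at most $K+m\le2K$. Hence there are fewer than $J_0$ of them. The error at time $t$ is therefore at most
$$K+2\rho(J_0+1)u+4=O(n^\mu L).\qquad\blacksquare$$

The secret plan measures a small part of the population at a time. Most flips then occur while the flipped item is not being measured, so their exact times do not affect the outcomes.

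*Proof of Lemma II.3.* Let $B=\lceil L^4\rceil$. Rounding $T$ down to a multiple of $B$ preserves the hypotheses, so assume $T=Bu$. Here $u=n^{\mu+o(1)}$. Put
$$m=\lceil(1+1/L)\rho u\rceil,\qquad h=\lfloor u/L^2\rfloor,\qquad K=\lceil u/L\rceil,\qquad D=d+L^7.$$

Assign each item independently and uniformly to one of $B$ blocks. Divide time into cells of $u$ steps, and let the cells serve the blocks in cyclic order. The pools of a cell are independent uniformly random subsets of the block that it serves.

Fix a trajectory and a time $t\ge(n+1)T$. For a block $V$, consider its last $n$ completed cells. Let $v_i\in\{0,1\}^V$ be the state of the block at the first step of the $i$-th of these cells.

**Step 1: the flips are evenly shared.** With probability $1-o(1)$ over the partition, the following hold for all blocks and all $i$.

1. $|V|\le2n/B$.
2. $|v_{i+1}-v_i|\le m$.
3. For some $h$-path $w$, the state of $V$ at each time $s$ of cell $i$ is within distance $L^7$ of $v_i+w_s$.

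The first two follow from Chernoff's bound. For the second, at most $\rho T+2$ items differ between the two relevant times, and each lies in $V$ independently with probability $1/B$. The failure probability is $e^{-\Omega(u/L^2)}$.

For the third, call an item *busy* if it flips more than $u/L^5$ times during the cell. There are at most $(\rho u+2)L^5/u\le L^7$ busy items. The number of flips of the other items in $V$ is a sum of independent variables in $[0,u/L^5]$, with mean at most $2u/L^3$. By Chernoff's bound it exceeds $h$ with probability $e^{-\Omega(L^3)}$. These flips form the path $w$. A union bound over the $nB$ cells completes the step. From now on, condition on such a partition.

**Step 2: decoding a block.** A *candidate* is a sequence $v'_1,\dots,v'_n\in\{0,1\}^V$ with $|v'_{i+1}-v'_i|\le m$ such that, for each $i$, some $h$-path $w'$ satisfies
$$|y_s-\langle r_s,v'_i+w'_s\rangle|\le D\quad\text{throughout cell }i.$$
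The true sequence is a candidate. The decoder outputs $v'_n$ for any candidate, and outputs zero if there is none.

For a candidate, put $z_i=v'_i-v_i$. Then some $2h$-path $w''$ satisfies
$$|\langle r_s,z_i+w''_s\rangle|\le2D\quad\text{throughout cell }i.\tag{5}$$
This condition does not involve the perturbations.

If $|z_i|\ge K$, then $z_i+w''_s$ has at least $K-2h\ge K/2$ entries equal to $\pm1$ in $V$. By (F1) and (F3), a fixed such $z_i$ satisfies (5) for some $w''$ with probability at most
$$p=(2nu+1)^{2h}\big((4D+1)\sqrt{2/K}\big)^u=n^{(\delta-\mu/2+o(1))u}.$$
Since $m\le2n/B$, each $v'_i$ has at most $M=(2en/(Bm))^m$ possible successors. By (1), $Mp\le n^{-\eta u}$ for a constant $\eta>0$ and large $n$.

Suppose a candidate has $|z_n|\ge K$. Let $J$ be the length of the final run of indices with $|z_i|\ge K$. If $J<n$, there are at most $(n+1)^K=e^{O(u)}$ choices for $v'_{n-J}$. If $J=n$, there are at most $2^n$ choices for $v'_1$. Different cells are independent. Hence the probability that some perturbation produces such a candidate in some block is at most
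$$B\Big(e^{O(u)}\sum_{J\ge1}n^{-\eta uJ}+2^nn^{-\eta un}\Big)=o(1).$$

**Step 3: the total error.** Outside this event, every $v_n$ is decoded with fewer than $K$ errors. An item whose current value differs from its value in $v_n$ has flipped during the last $2T$ steps. The total error is at most $BK+2\rho T+2\le3\rho T$, because $BK=O(T/L)$. All the estimates are uniform in the trajectory and in $t$. ∎

### B. Proof of Converse (Lemmas II.2 and II.4)

Lemma III.1 gives no control over the signs and the order of the flips. We therefore need to bound the number of outcome vectors of *all* paths, including those whose counts are far from typical.

**Lemma IV.1.** Let $\mu\in(2\delta,1)$ be constant, let $T=n^{\mu+o(1)}$, and let $m=O(T)$. For any pools $r_1,\dots,r_T$ and any nonempty $I\subseteq\{1,\dots,T\}$, there is a set $\mathcal Y\subset\mathbb R^I$ with
$$\ln|\mathcal Y|\le(\mu/2-\delta)\,|I|\,L+o(TL)$$
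such that, for every $m$-path $w$, the vector $(\langle r_t,w_t\rangle)_{t\in I}$ is within $\ell_\infty$ distance $d$ of $\mathcal Y$.

*Proof.* By (F1), this vector is a sum of exactly $m$ members of a fixed set of at most $2nT+1$ vectors in $\{0,\pm1\}^I$, one of which is zero.

Following Maurey [17], sample $h=\lceil T/L\rceil$ of the $m$ summands with replacement, and multiply their sum by $m/h$. Each coordinate of the result is unbiased and has variance at most $m^2/h$. So some sample has $\ell_1$ error at most $|I|m/\sqrt h$. All the vectors in question therefore lie in a union of $(2nT+1)^h=e^{O(T)}$ balls of this $\ell_1$ radius.

Tile $\mathbb R^I$ by half-open cubes of side $D=\max\{1,d\}$. By (F2), each ball meets at most
$$\Big(2e\Big(\frac{m}{D\sqrt h}+2\Big)\Big)^{|I|}\le n^{(\mu/2-\delta+o(1))|I|}$$
cubes. Two integer vectors in one cube are within $\ell_\infty$ distance $d$. Form $\mathcal Y$ by choosing one integer vector from each cube that contains an outcome vector. ∎

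*Proof of Lemma II.2.* Suppose a fixed plan has error $k\le n^\mu/L$ from time $t_0$ on. Put
$$m=\lceil n^\mu\rceil,\qquad\tau_i=t_0+\lceil i/\rho\rceil\quad(0\le i\le m),\qquad T=\lceil m/\rho\rceil+1.$$
For each set $V$ of $m+1$ items, apply the schedule of Section III-A at these times. This gives an $(m+1)$-path $z^V$ on the times $t_0+1,\dots,t_0+T$, whose final support is $V$. In any $U$ steps it makes at most $\lceil\rho(U+1)\rceil\le\rho U+2$ moves.

For $x_*\in\{0,1\}^n$, the sequence $x_*+z^V_t$ stays binary exactly when $x_*$ takes prescribed values on $V$. By averaging, some $x_*$ works for at least $2^{-m-1}\binom n{m+1}$ sets $V$.

The resulting trajectories have rate $\rho$, agree through time $t_0$, and have distinct final states. By (2), they also have the same exact outcomes at $\tau_1,\dots,\tau_m$. Apply Lemma IV.1 to the set $I$ of the other $T-m$ times in the window. The adversary can then confine the transcripts of all these trajectories to $|\mathcal Y|$ possibilities. Each estimate is within distance $k$ of at most $(n+1)^k$ states, so
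$$2^{-m-1}\binom n{m+1}\le|\mathcal Y|\,(n+1)^k.$$
Take logarithms and divide by $TL$. Since $m/T\to\rho$,
$$\rho(1-\mu)\le(1-\rho)(\mu/2-\delta)+o(1).$$
This contradicts the hypothesis for large $n$. ∎

*Proof of Lemma II.4.* Consider a secret plan with error $k$ and warm-up time $t_0$. Given $T$, put $m=\lfloor\rho T\rfloor$. For each set $S$ of $m$ items, define a trajectory that is zero through time $t_0$ and then turns on the items of $S$ in increasing order, with $\lfloor\rho i\rfloor$ of them on at time $t_0+i$. It has rate $\rho$.

By averaging, some realization of the plan succeeds at time $t_0+T$, under all perturbations, for at least two thirds of the sets $S$. If the adversary can confine the transcripts to $N$ possibilities, then
$$\frac23\binom nm\le N\sum_{i\le k}\binom ni.\tag{6}$$

For the first claim, take $T=\lceil n^\mu\rceil$ and apply Lemma IV.1 to all $T$ times. If $k\le n^\mu/L$, then (6) gives $\rho(1-\mu)\le\mu/2-\delta+o(1)$, a contradiction for large $n$.

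For the second claim we may assume $\rho=cL$. Let $\alpha=e^{-2/c}$ and $T=\lfloor\alpha n/\rho\rfloor$. Then
$$\ln\binom nm\ge m\ln\frac nm=(2+o(1))\frac{\alpha n}{c}.$$
Exact outcomes give $\ln N\le T\ln(n+1)=(1+o(1))\alpha n/c$. By (6), a Hamming ball of radius $k$ contains $e^{\Omega(n)}$ points. Hence $k=\Omega(n)$. ∎

## V. Discussion, Conclusion, and Future Work

### A. Discussion

The conditions in Section II can be read as information budgets, in units of $\log n$ bits. When the error is $n^\mu$, a measurement supplies $\mu/2-\delta$ units, and identifying a flipped item costs $1-\mu$ units. A secret plan balances these two amounts exactly. Against a fixed plan, the timing of each flip can also erase one measurement, which produces the factor $1-\rho$ in Lemma II.2.

A similar barrier holds in the infection setting mentioned in [7], where items only change from $0$ to $1$. In the proof of Theorem II.1(a), start both trajectories at zero, and give the positive moves to $x$ and the negative moves to $x'$. Both trajectories then have rate $1$, and one of them forces error at least $(n-1)/2$.

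### B. Conclusion

Deterministic plans can follow worst-case drift only up to a constant rate, even with exact counts and adaptivity. Secret non-adaptive plans can follow every rate $o(\log n)$, and their optimal error exponent at constant rate is $(2\rho+2\delta)/(1+2\rho)$.

### C. Future work

1. *The critical rate.* For fixed plans, the supremum of the rates that allow error $o(n)$ lies in $[1/4,1/2]$. For adaptive plans it lies in $[1/4,1]$. We have not determined either value, nor the exact exponent in Theorem II.2.
2. *Explicit plans.* The plan in Lemma II.1 comes from a probabilistic argument, and both decoders in Section IV search exhaustively. It is open whether explicit plans with fast decoders, such as those of [7], can be adapted to drifting data.
3. *Partial secrecy.* An adversary who sees past pools but not future ones lies between our two non-adaptive models. Its optimal error is unknown.
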